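# When Chattering Can Be Removed from Uncertain MIMO Systems with Sector-Bounded Input Nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a controllable linear system with $m$ inputs can be driven to the origin with finite total variation of the control, when its input nonlinearity is unknown, sector-bounded and not necessarily monotone. The uncertainties are matched and time-invariant, and they obey known bounds. The controller may be any sampled-data law that reads the state to a finite precision of its own choice. For sufficiently small state-dependent uncertainty, the question is answered exactly: finite $p$-variation can be guaranteed if and only if $p\ge m-1$ and every single input direction stabilizes the plant. Finite total variation is therefore always attainable with one input, attainable with two inputs only under this algebraic condition, and never guaranteed with three or more. The last statement holds even for randomized controllers with exact continuous measurements. For sufficiently large state-dependent uncertainty, finite variation, or mere convergence of the control, can be guaranteed if and only if $m=1$.

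## I. Introduction

A controller that rejects uncertainty is judged by the motion it demands from the actuators as well as by its accuracy. Quan, Du and Cai [1] measured this motion by the energy index $\int\|\dot u\|\,dt$. They used it to compare their dynamic inversion controller with the sliding mode controller of [2]. The two designs, however, do not cover the same plants. Sliding mode control needs only a sector condition on the unknown input nonlinearity. The stability theorem of [1] needs strong monotonicity, which the nonlinearity in that comparison does not have. It is therefore important to know whether chattering is a defect of one design or a price of the weaker assumption.

Three groups of results bear on this question. The first concerns integral-type controllers. They give exponential convergence, and hence finite variation, under monotonicity or contraction assumptions [1], [3], [4]. The recent exact gain regions in [5] also require a positive definite symmetric part of the input Jacobian. The second group consists of sliding mode and funnel controllers [2], [6]. They admit non-monotone nonlinearities, but do not bound the variation of the control, and chattering analysis [7] examines particular feedback laws. The third group concerns the search for a zero of a static map. Finite path length is known under convexity or gradient-dominance assumptions [8]–[10]. Without such structure, an approximate Brouwer fixed point of accuracy $\epsilon$ costs on the order of $\epsilon^{-(m-1)}$ evaluations for $m\ge2$ [11], [12]. These counts involve a fixed accuracy and no dynamics, so no plant has to be kept stable during the search.

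This paper treats time-invariant sector-bounded uncertainty and quantifies over all controllers with finite-precision samples. Two obstructions are found. The first is dimensional: for $m\ge3$, there is one random smooth plant on which every regulating controller has infinite $p$-variation for all $p<m-1$, almost surely. The second is dynamical: if some input direction fails to stabilize the plant, even convergence of the control cannot be guaranteed. A controller is constructed which shows that there is no other obstruction when the state-dependent uncertainty is small. With one input, it handles state-dependent uncertainty of any known size.

Several ideas are borrowed. Subdivision by topological degree is classical [11]–[13]. Hiding a zero at the end of a thin tube comes from [11], and random hidden paths go back to [14]. The exponent $m-1$ has the same origin as in [12]. The new parts are the stabilizability condition and its necessity, the steering scheme that holds an unstable plant during the search, and the infinite variation forced by a single smooth plant.

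## II. Problem Formulation and Digital Controllers

### A. Problem Formulation

The plant is the time-invariant case of the system in [1]:
$$\dot x=A_0x+B\big(h(u)+\sigma(x)\big),\qquad x(0)=x_0,\tag{1}$$
with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. The matrices are known, while $h$, $\sigma$ and $x_0$ are not. Norms are Euclidean.

**Assumption 1.** $(A_0,B)$ is controllable and $\operatorname{rank}B=m$.

**Assumption 2.** $h(0)=0$ and $u^Th(u)\ge\beta\|u\|^2$ for all $u$. On the ball $\|u\|\le R$, the map $h$ has Lipschitz constant $L(R)$. The number $\beta>0$ and the nondecreasing function $L$ are known, and $L(0)>\beta$.

**Assumption 3.** $\sigma$ is locally Lipschitz, $\|\sigma(0)\|\le\delta_\sigma$ and $\|\sigma(x)-\sigma(0)\|\le k_\sigma\|x\|$, with known $\delta_\sigma>0$ and $k_\sigma\ge0$.

Plants satisfying these assumptions are called *admissible*. For a continuous input and $p\ge1$, define
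$$E_p(u)=\sup_{0\le s_0<\dots<s_k}\ \sum_{i=1}^{k}\|u(s_i)-u(s_{i-1})\|^p .$$
Thus $E_1$ is the index of [1] over an infinite horizon. If $E_p<\infty$, then $u(t)$ converges, and $E_{p'}\le E_p^{p'/p}$ for $p'\ge p$. The objective is $x(t)\to0$ with $E_p(u)<\infty$.

The following condition will be decisive.

**Condition (S).** The single-input pair $(A_0,Be)$ is stabilizable for every nonzero $e\in\mathbb R^m$.

**Remark 1.** Let $\ell$ range over the left eigenvectors of $A_0$ whose eigenvalues have nonnegative real part. Condition (S) says that each map $e\mapsto\ell^*Be$ from $\mathbb R^m$ to $\mathbb C$ is injective. It always holds for $m=1$. For $m=2$ it excludes real nonnegative eigenvalues, but permits some unstable oscillations. For $m\ge3$ it means that $A_0$ is Hurwitz.

### B. Digital Controllers

A *digital controller* starts at $t_0=0$ with $u(0)=0$. At time $t_i$ it chooses a tolerance $\epsilon_i>0$ and receives a reading $y_i$ with $\|y_i-x(t_i)\|\le\epsilon_i$. It then chooses $t_{i+1}>t_i$ and extends $u$ continuously to $[t_i,t_{i+1}]$. All choices are measurable functions of the readings so far and, possibly, of a random seed. Memory, gain and computation are unrestricted.

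The controller *regulates* if $t_i\to\infty$ and $x(t)\to0$ for every admissible plant, every $x_0$ and all readings within tolerance. Further properties, such as $E_p<\infty$, are required in the same sense. For randomized controllers they are required with probability one.

## III. Stabilizing Control with Finite Variation

Condition (S) is assumed in this section. Put
$$F(u)=h(u)+\sigma(0),\qquad q=\max\{1,m-1\}.$$
The controller searches for a zero of $F$ along a curve of finite $q$-variation. It marks a point each time $\|F\|$ has dropped by a fixed factor. The plant is steered by switching a bounded number of times between the last two marked points.

### A. Model Transformation

Separating the modes of $A_0$ gives coordinates $X=(z,\xi)$ in which
$$\dot z=A_+z+B_+(F(u)+d),\qquad \dot\xi=A_-\xi+B_-(F(u)+d),\qquad \|d\|\le\eta\|X\|.\tag{2}$$
Here $A_-$ is Hurwitz, the eigenvalues of $A_+$ have nonnegative real parts, and $\eta$ is proportional to $k_\sigma$. Either block may be absent. By (S), the pair $(A_+,B_+e)$ is controllable for every $e\ne0$.

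For $m=1$ a different transformation is used. In companion coordinates, $\dot x_i=x_{i+1}$ for $i<n$ and $\dot x_n=F(u)+d$, where $|d|\le k\|x\|$ for a known $k$. Take a time unit $\lambda\le1$ and set $x_i=\lambda^{n+1-i}z_i$. This gives (2) without $\xi$, with $(A_+,B_+)$ a chain of integrators and $\eta=k\lambda$. Hence $\eta$ can be made arbitrarily small without changing the matrices.

Write (2) as $\dot X=\mathcal AX+\mathcal B(F(u)+d)$, and let $\mathcal B^\dagger$ be a left inverse of $\mathcal B$. A *probe* at a point $a$ moves $u$ linearly to $a$ and holds it there for a time $\Delta$. From readings $Y,Y'$ of $X$ at the ends of the hold, it forms
$$\hat F(a)=\mathcal B^\dagger\big((Y'-Y)/\Delta-\mathcal AY\big).$$
On known bounded sets of states and inputs, $\|\dot X\|$ has a known bound. Choosing first $\Delta$ and then the tolerances small gives
$$\|\hat F(a)-F(a)\|\le\sup\|d\|+\text{any prescribed positive number},\tag{3}$$
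where the supremum is over the hold. If the $i$th probe of a sequence takes time at most $2^{-i}T$, any finite sequence takes time at most $T$. Its effect on $X$ and on $\int\|F(u)\|dt$ can therefore be made as small as desired.

### B. Search for the Equilibrium Input

Fix $\rho_0>0$ and $\theta\in(0,1/8]$, and put $\rho_j=\theta^j\rho_0$. Let $Q_0=[-R,R]^m$ with $R=(\rho_0+\delta_\sigma)/\beta$. On $\partial Q_0$ one has $u^TF(u)\ge\rho_0\|u\|$. So $\|F\|\ge\rho_0$ there, and the Brouwer degree $\deg(F,Q_0,0)$ is one.

For a cube $Q$, let $S(Q)$ be the union of the boundaries of its $2^m$ half-size subcubes. A cube of dimension $k\ge1$ is the image of an interval under a $1/k$-Hölder curve [15]. Joining finitely many such curves and segments gives a $1/q$-Hölder curve in $Q$ that starts at a given vertex, covers $S(Q)$ and ends at the center.

For $s\in[l,l+1]$, the search curve $\gamma(s)$ follows a scaled copy of such a curve in $Q_l$. The next cube $Q_{l+1}$ is a subcube of $Q_l$ with nonzero degree. The center of $Q_l$ is one of its vertices, so the pieces join.

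The controller probes $\gamma(s)$ at increasing values of $s$, in stages $j=1,2,\dots$. In stage $j$ the step in $s$ is $2^{-n_j}$. The positive integers $n_j$ are nondecreasing and so large that $F\circ\gamma$ varies by at most $\rho_j/8$ over a step. Stage $j$ ends at its first probe with $\|\hat F\|\le\rho_j$. That point is denoted by $a_j$, and its estimate by $v_j$.

**Lemma 1.** Suppose that the probes of stage $j$ have errors at most $\rho_j/8$. Then the cubes can be selected from the readings, each stage has finitely many probes, $\rho_j/2\le\|v_j\|\le\rho_j$, and $E_q(\gamma)<\infty$.

*Proof.* By induction, each step of stage $j$ starts with $\|F\|\ge7\rho_j/8$, and so $\|F\|\ge3\rho_j/4$ throughout it. Indeed, the step starts at $\gamma(0)$, at $a_{j-1}$, or at a probe with $\|\hat F\|>\rho_j$. The estimate $\hat F$ at the end of the step therefore satisfies, along the whole step,
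$$\|F(\gamma(s))-\hat F\|\le\rho_j/4<5\rho_j/8\le\|\hat F\|.\tag{4}$$
This gives the bounds on $v_j$.

When $s=l+1$ is reached, $F$ has no zero on $S(Q_l)$. Any two continuous maps obeying (4) are joined by a linear homotopy without zeros on $S(Q_l)$. Hence the readings determine the degrees of all subcubes. These degrees sum to that of $Q_l$, so one is nonzero.

Each $Q_l$ contains a zero of $F$, so $\sup_{Q_l}\|F\|=O(2^{-l})$. Thus no stage continues forever.

Finally, the $l$th piece has Hölder constant $O(2^{-l})$. Since $E_q^{1/q}$ is subadditive under concatenation, $E_q(\gamma)<\infty$. $\square$

### C. Two-Point Steering

The values $F(a_{j-1})$ and $F(a_j)$ need not surround the origin. The state is therefore kept near a point from which the available direction leads to the origin.

**Lemma 2.** There are $\tau\ge1$, $\theta\in(0,1/8]$, an integer $N$ and a matrix $\Xi$, depending only on the matrices in (2), with the following properties.

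i) $\|e^{A_-t}\|\le\theta/2$ for $t\ge\tau$.

ii) Let $1/2\le\|v\|\le1$, $\|v'\|\le\theta$ and $\|z_0-\Xi v\|\le\theta$. Then some input $V$ on $[0,\tau]$, equal to $v$ on at most $N$ intervals and to $v'$ elsewhere, steers $\dot z=A_+z+B_+V$ from $z_0$ to within $\theta^2/4$ of $\Xi v'$.

*Proof.* Put $\Xi=-\frac12\int_0^\tau e^{-A_+s}B_+\,ds$. First consider
$$V(s)=\tfrac12(v+v')+\alpha(s)(v-v'),$$
with a scalar function $\alpha$ supported in $[0,1]$. The condition $z(\tau)=\Xi v'$ reads
$$\int_0^1e^{-A_+s}B_+(v-v')\alpha(s)\,ds=\Xi v-z_0+(I+e^{-A_+\tau})\Xi v'.$$
Since $\|e^{-A_+s}\|\le C(1+s)^n$, the right side has norm at most $C'\tau^{2n+1}\theta$.

The vector $v-v'$ lies in the compact set $3/8\le\|e\|\le9/8$. On this set the controllability Gramians of $(-A_+,B_+e)$ over $[0,1]$ are uniformly positive definite. So there is a solution with $|\alpha|\le C''\tau^{2n+1}\theta$, where $C''$ does not depend on $\tau$. Take $\theta=c\tau^{-2n-1}$, with $c\le1/8$ so small that $|\alpha|\le1/2$. Then i) holds for large $\tau$.

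Now $V$ takes values in the segment $[v',v]$. Divide $[0,\tau]$ into $N$ equal parts. On each part, replace $V$ by $v$ followed by $v'$, with the same integral. This changes $z(\tau)$ by $O(1/N)$, uniformly in the data, and ii) follows for large $N$. $\square$

### D. Performance Analysis

The design is collected in the following table. The accuracies are specified in Appendix A.

| | **Procedure** |
|---|---|
| *Step 1* | Transform (1) into (2), and take $\tau,\theta,N,\Xi$ from Lemma 2. From the first reading, choose $\rho_0>\|X(0)\|$ and a vector $v_0$ of norm $\rho_0$. |
| *Step 2* | (Stage 0.) By probing a grid, find $a_0$ with $F(a_0)\approx v_0$, and steer $z$ close to $\Xi v_0$. |
| *Step 3* | (Stage $j\ge1$.) Advance quickly along $\gamma$ until $a_j$ and $v_j$ are found. |
| *Step 4* | Switch between $a_{j-1}$ and $a_j$ for time $\tau$, to steer $z$ close to $\Xi v_j$. End at $a_j$ and return to Step 3. |

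**Theorem 1.** Suppose that Assumptions 1–3 and Condition (S) hold. There is $k^*>0$, depending only on $(A_0,B)$ and equal to $\infty$ if $m=1$, such that the following holds for $k_\sigma<k^*$. A deterministic digital controller regulates (1), the state tends to zero exponentially, and $E_q(u)<\infty$.

*Proof.* See Appendix A.

**Remark 2.** The controller uses no lower bound on the slope of $h$, and the zeros of $F$ may be degenerate or non-isolated. Theorem 1 is an existence result: it imposes no limit on the sampling rate, the sensor precision or the actuator speed.

## IV. Unavoidable Chattering

### A. Perturbed Dead Zones

Both lower bounds use small smooth perturbations of one monotone map. Let $g$ be smooth, zero on $[0,1]$ and positive on $(1,\infty)$, with $0\le g'\le1$ and $g(s)=s-3/2$ for $s\ge2$. Define
$$\psi(w)=g(\|w\|)\,w/\|w\|,\qquad\psi(0)=0.$$
Its zero set is the closure of the open unit ball $D$.

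**Lemma 3.** There are $\kappa,\mu,r>0$ and $c\in\mathbb R^m$, $\|c\|\ge4$, with the following property. If $f$ is smooth, $f=\psi$ for $\|w\|\ge2$ and $\|f-\psi\|_{C^1}\le\kappa$, then
$$h(u)=\mu r\big(f(u/r-c)-f(-c)\big),\qquad\sigma\equiv\mu rf(-c)$$
satisfy Assumptions 2 and 3.

*Proof.* Take $\beta<\mu<L(0)$ and $\kappa\le1$ with $\mu(1+\kappa)\le L(0)$. Since $\psi$ is 1-Lipschitz, $h$ has the required Lipschitz constant.

The map $f(w)-w$ is bounded by $3$, and its derivative is bounded by $3/(2\|w\|)$ for $\|w\|\ge2$. Use the derivative bound when $\|u\|\le r\|c\|/2$, and the uniform bound otherwise. This gives
$$\|h(u)-\mu u\|\le12\mu\|u\|/\|c\|.$$
Choose $\|c\|$ large to obtain the sector condition, and then $r$ small to obtain $\|\sigma\|\le\delta_\sigma$. $\square$

With $w=u/r-c$, such a plant becomes
$$\dot x=A_0x+\mu rBf(w),\qquad w(0)=-c.\tag{5}$$
If $x\to0$ and $w\to w_\infty$, then $\dot x\to\mu rBf(w_\infty)$, and so $f(w_\infty)=0$.

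### B. Three or More Inputs

The first obstruction does not depend on sampling or precision. A *causal controller* here is any rule that produces a continuous input on $[0,\infty)$ with $u(0)=0$, measurably in the plant and the seed, subject to one requirement. For a fixed initial state and seed, changing $f$ outside $w([0,T])$ must not change the input on $[0,T]$. This holds for causal state feedback laws with unique global solutions. It also holds for regulating digital controllers given exact readings.

**Theorem 2.** Let $m\ge3$, and fix any data as in Assumptions 1–3. There is a probability distribution on admissible plants with smooth $h$, constant $\sigma$ and a unique zero of $F$, such that the following holds. For every causal controller and every $x_0$, almost surely either $x(t)\not\to0$, or $E_p(u)=\infty$ for all $1\le p<m-1$.

*Proof.* See Appendix B.

**Remark 3.** The distribution does not depend on the controller. If $A_0$ is Hurwitz and the plant were known, one straight move to the zero of $F$ would suffice. The infinite variation is then caused by uncertainty alone.

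### C. A Non-Stabilizing Input Direction

**Theorem 3.** Fix any data as in Assumptions 1–3. Suppose that $(A_0+B\Sigma,Be)$ is not stabilizable for some unit vector $e$ and some matrix $\Sigma$ with $\|\Sigma\|\le k_\sigma$. Then no digital controller regulates with a convergent input. This remains true if $h$ is smooth, $\sigma$ is affine and the readings are obtained by rounding.

*Proof.* Adding $\Sigma x$ to the function $\sigma$ of Lemma 3 reduces the claim to $\Sigma=0$. By controllability, $m\ge2$. Choose $\ell\ne0$ with
$$\ell^*A_0=\lambda\ell^*,\qquad\operatorname{Re}\lambda\ge0,\qquad\ell^*Be=0.$$
Suppose that a controller with the stated properties exists.

*The plants.* For $k\ge1$, let $C_k$ be the cap $\{\omega\in\partial D:(-1)^k\omega_1\ge1/2\}$. Choose a smooth map $\Theta_k:\partial D\to\partial D$ of degree one that equals $e$ outside $C_k$, and let $\Theta_0$ be the identity. By Hopf's theorem, self-maps of a sphere with equal degree are smoothly homotopic [16]. So there is a smooth sphere-valued map $H_k(s,\omega)$, equal to $\Theta_k(\omega)$ for $s\le1/2$ and to $\Theta_{k-1}(\omega)$ for $s\ge3/4$.

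Let $f_0=\psi$, and take positive rationals $\delta_1\le1$ and $\delta_k\le\delta_{k-1}/2$. Obtain $f_k$ from $f_{k-1}$ by setting
$$f_k(w)=g(\|w\|)\,H_k\!\left(\frac{\|w\|-1}{\delta_k},\frac w{\|w\|}\right)\qquad\text{for }1<\|w\|<1+\delta_k .$$
Since $g$ vanishes to infinite order at $1$, the map $f_k$ is smooth, and $\|f_k-f_{k-1}\|_{C^k}\to0$ as $\delta_k\to0$. Its zero set is $\bar D$. Near every point of $\bar D\setminus C_k$, its values are multiples of $e$.

*The initial state.* Let $y_i$ be $x(t_i)$ rounded to the lattice $(\epsilon_i/n)\mathbb Z^n$. For a fixed seed there are countably many finite sequences of readings. There are also countably many possible maps $f_k$. For each such sequence and map, $x(t_i)$ equals $e^{A_0t_i}x_0$ plus a constant.

By Fubini's theorem, $x_0$ can thus be fixed so that, for almost every seed and every possible $f_k$, no sampled state satisfies $\ell^*x(t_i)=0$ or lies on a rounding boundary.

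*The induction.* Apply the controller to $f_k$. Almost surely $w$ converges to a point of $\bar D$. If this point were outside $C_k$, then eventually $\frac d{dt}\ell^*x=\lambda\ell^*x$ with $\ell^*x\ne0$, contradicting $x\to0$. Consequently,
$$(-1)^kw_1(t_i)>1/4\quad\text{for some }t_i\ge k.\tag{6}$$

The finitely many states sampled up to that time avoid the rounding boundaries. A small uniform change of $f_k$ therefore leaves their readings, and the input, unchanged. So there is $\kappa_k>0$ such that, with probability at least $1-2^{-k}$, property (6) holds for every $f$ with $\|f-f_k\|_\infty\le\kappa_k$.

Choose the numbers $\delta_k$ successively so that
$$\|f_k-f_{k-1}\|_{C^k}\le2^{-k}\min\{\kappa,\kappa_1,\dots,\kappa_{k-1}\}.$$
All the $f_k$, and their smooth limit $f$, satisfy Lemma 3. Moreover, $\|f-f_k\|_\infty\le\kappa_k$. By the Borel–Cantelli lemma, (6) holds almost surely on the plant $f$ for all large $k$. Thus $w$ does not converge, a contradiction. $\square$

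### D. The Exact Condition

**Theorem 4.** Under Assumptions 1–3, let $p\ge1$. There is $k^*>0$, depending only on $(A_0,B)$, such that for $0\le k_\sigma<k^*$:

i) a regulating digital controller with convergent input exists if and only if (S) holds;

ii) a regulating digital controller with $E_p(u)<\infty$ exists if and only if (S) holds and $p\ge m-1$.

For all sufficiently large $k_\sigma$, each of these controllers exists if and only if $m=1$.

*Proof.* Sufficiency follows from Theorem 1. Necessity of (S) is Theorem 3 with $\Sigma=0$, and necessity of $p\ge m-1$ is Theorem 2.

For the last claim, the case $m=1$ is again Theorem 1. If $m\ge2$, pole placement gives $\Sigma$ such that $A_0+B\Sigma$ has a real left null vector $\ell\ne0$. Some unit vector $e$ satisfies $\ell^TBe=0$. Theorem 3 then applies whenever $k_\sigma\ge\|\Sigma\|$. $\square$

## V. Examples

### A. An Uncertain SISO System

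The comparison in [1] uses
$$h(u)=\big(0.5+0.3\sin u+e^{0.2|\cos u|}\big)u .$$
Since $h'(3\pi)=0.5+e^{0.2}-0.9\pi<0$, this function is not monotone. It satisfies Assumption 2 with $\beta=1.2$ and $L(R)=2.1+0.6R$. The state-dependent term of that example satisfies Assumption 3 with $k_\sigma=1$. Theorem 1 gives global regulation with finite energy index, even when an unknown constant disturbance with a known bound is added.

### B. Uncertain MIMO Systems

Let $B=I_2$ and let $k_\sigma$ be small. The unstable matrix $A_0=\left[\begin{smallmatrix}1&-1\\1&1\end{smallmatrix}\right]$ satisfies (S), so a finite energy index is attainable. The matrix $A_0=0$ violates (S). For two integrators, therefore, no digital controller guarantees regulation with a convergent input.

The quadrotor attitude model in [1] has three inputs and a zero eigenvalue. If its torque map is known only through Assumption 2, and an unknown constant torque acts on it, then both Theorem 2 and Theorem 3 apply.

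## VI. Conclusion

Regulation through an unknown, time-invariant, sector-bounded input nonlinearity has been studied. Three results were obtained: (i) a controller with finite $\max\{1,m-1\}$-variation under Condition (S), for small state-dependent uncertainty or for a single input; (ii) a random smooth plant showing that this exponent cannot be lowered; (iii) a proof that, without (S), no digital controller guarantees a convergent input. For MIMO plants, the monotonicity assumption of [1] thus cannot in general be replaced by a sector condition without losing the finite energy index. When $m\ge2$ and (S) holds, the exact range of tolerable $k_\sigma$ is not determined here.

## Appendix A: Proof of Theorem 1

By Section III.A, it suffices to treat (2) for all $\eta$ below a threshold depending only on its matrices. Constants $M$ and $\nu\le\theta/4$ are fixed below. It will be shown that stage $j$ ends with $u=a_j$ and
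$$\|F(a_j)-v_j\|\le\nu\rho_j,\qquad\|z-\Xi v_j\|\le\theta\rho_j/2,\qquad\|\xi\|\le M\rho_j.\tag{7}$$
Write $\rho=\rho_0$ in stage $0$, and $\rho=\rho_{j-1}$ in stage $j\ge1$.

*Specification.* Each stage has a probing phase followed by a steering phase. The probing phase lasts at most one time unit. It moves $X$ by at most $\nu\rho$ and contributes at most $\nu\rho$ to $\int\|F(u)\|dt$. The prescribed number in (3) is $\nu\theta\rho/6$.

The steering phase lasts for time $\tau$. It implements a planned step function $V$ by applying, for each value of $V$, a point where $F$ approximates that value. The switches, and the final move to $a_j$, are linear ramps. They are so short that they change $F(u)$ by at most $\nu\rho$ in $L^1$.

The plan is based on a reading $\hat z$ with error at most $\nu\rho$, taken during the probing phase. For $j\ge1$, the bounds (7) for the preceding stage give
$$\|\hat z-\Xi v_{j-1}\|\le(\theta/2+2\nu)\rho\le\theta\rho .$$
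The plan is given by Lemma 2, scaled by $\rho$, with $v=v_{j-1}$ and $v'=v_j$.

In stage $0$, the reading is taken before any probe. Controllability gives a step function with $\|V\|\le C\rho_0$ that steers the nominal system from $\hat z$ to $\Xi v_0$. Let $v$ be one of its values, or $v_0$. By the sector condition and Brouwer's theorem, $F(u)=v$ has a solution with $\|u\|\le(\|v\|+\delta_\sigma)/\beta$. Probe a grid in this ball so fine that some grid point has $\|F-v\|\le\nu\rho_0/3$. Select the point whose estimate is nearest to $v$. If the probe errors are at most $\nu\rho_0/3$, this point has $\|F-v\|\le\nu\rho_0$.

*Estimates.* Suppose for the moment that, throughout the stage,
$$\|d\|\le\nu\theta\rho/6.\tag{8}$$
The probe errors are then at most $\nu\theta\rho/3$. This meets the requirements of Lemma 1 and of stage $0$, and gives the first bound in (7).

The total input $F(u)+d$ has $L^1$ norm $O(\rho)$ over the stage. During steering it differs from $V$ by $O(\nu\rho)$ in $L^1$, and $z$ starts within $2\nu\rho$ of $\hat z$. At the end of the stage, therefore,
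$$\|z-\Xi v_j\|\le(\theta^2/4+C_1\nu)\rho,\qquad\|\xi\|\le(\theta M/2+C_2)\rho .$$
The constants $C_1,C_2\ge1$ do not depend on $M\ge1$, $\nu$ or $\eta$. Choose $M=2C_2/\theta$ and $\nu=\theta^2/(4C_1)$. Since $\theta\rho\le\rho_j$, the bounds (7) follow.

It remains to ensure (8). During probing, $\|X\|\le(M+\|\Xi\|+2)\rho$. So (8) holds in that phase for small $\eta$, and the points selected for steering have $\|F\|=O(\rho)$. For $\eta\le1$, Gronwall's inequality now gives $\|X\|\le M'\rho$ over the whole stage, with $M'$ depending only on the matrices in (2). Hence $\eta\le\min\{1,\nu\theta/(6M')\}$ suffices.

Each stage has finitely many samples and lasts between $\tau$ and $\tau+1$. Thus $t_i\to\infty$, and $X\to0$ exponentially.

*Variation.* Let $\omega(s)$ be the $q$-variation of $\gamma$ on $[0,s]$. It is nondecreasing and bounded, and
$$\|\gamma(s)-\gamma(s')\|^q\le|\omega(s)-\omega(s')|.$$
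After stage $1$, the input follows a polygon with vertices $\gamma(s_1),\gamma(s_2),\dots$. The parameter interval between $a_{j-1}$ and $a_j$ is crossed once by the search, and at most $2N$ times by the steering. Hence
$$\sum_i|\omega(s_{i+1})-\omega(s_i)|\le(2N+1)\sup\omega .$$

Parametrize the $i$th edge linearly by an interval of length $|\omega(s_{i+1})-\omega(s_i)|$. Any increment of the polygon splits into at most two partial edges and one increment between vertices. An increment over parameter length $\Delta$ therefore has norm at most $(3^{q-1}\Delta)^{1/q}$. So the polygon has $q$-variation at most $3^{q-1}(2N+1)\sup\omega$. Stages $0$ and $1$ add finitely many edges, and $E_q(u)<\infty$. $\square$

## Appendix B: Proof of Theorem 2

The following estimate is used.

**Lemma 4.** Let $b,b'$ be independent and uniform in a ball of radius $a$ in $\mathbb R^m$, and let $\delta\le a$. The closed $\delta$-neighborhood of the segment $[b,b']$ meets a fixed closed ball of radius $\delta$ with probability at most $2\cdot6^m(\delta/a)^{m-1}$.

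*Proof.* On this event, $(1-s)b+sb'$ lies within $3\delta$ of the center of the fixed ball for a set of $s\in[0,1]$ of measure at least $\delta/(2a)$. For each $s$, condition on the endpoint with the smaller coefficient. The probability of lying within $3\delta$ is then at most $(6\delta/a)^m$. Markov's inequality completes the proof. $\square$

*The random plant.* Open balls $D_k$ and diffeomorphisms $G_k$ of $\mathbb R^m$ are built so that $G_k$ vanishes at the center of $D_k$. Start with $D_0=D$ and $G_0=\mathrm{id}$. Level $k$ uses deterministic parameters $N=N_k$ and $\delta=\delta_k$, chosen below, with $\delta$ less than half the radius of $D_{k-1}$.

Let $b_0$ be the center of $D_{k-1}$. Let $b_1,\dots,b_N$ be independent and uniform in the concentric ball of half the radius. Denote by $\mathcal T_i\subset D_{k-1}$ the closed $\delta$-neighborhood of $[b_{i-1},b_i]$.

Mollify the indicator of the $\delta/2$-neighborhood of this segment at radius $\delta/4$, and multiply it by $b_{i-1}-b_i$. The time-one map $\Phi_i$ of this vector field sends $b_i$ to $b_{i-1}$ and is the identity outside $\mathcal T_i$. Define
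$$G_k=G_{k-1}\circ\Phi_1\circ\dots\circ\Phi_N,\qquad D_k=\{w:\|w-b_N\|<\delta/2\}.$$

Let $\chi_k\ge0$ be a translated and scaled copy of a fixed smooth function, vanishing exactly on $\bar D_k$ and equal to $1$ for $\|w-b_N\|\ge\delta$. Let $\zeta\ge0$ be smooth and positive exactly for $\|w\|<2$. There are deterministic nondecreasing bounds $M_k$ on the $C^k$ norms of $\zeta\chi_kG_k$ and of all the maps $\zeta\cdot(G_{k-1}\circ\Phi_1\circ\dots\circ\Phi_i)$, $0\le i\le N$. Put
$$\alpha_k=\kappa2^{-k}/M_k,\qquad f=\psi+\zeta\sum_{k\ge1}\alpha_k\chi_kG_k .$$
Then $f$ is smooth and satisfies Lemma 3.

Since $G_l=G_k$ outside $D_k$ for $l\ge k$, the map $f$ is a positive multiple of $G_k$ outside $\bar D_k$. Its only zero is therefore the common point $w^*$ of the balls $D_k$.

Fix a level $k$ and $0\le i<N$. Outside $\mathcal T_{i+1}\cup\dots\cup\mathcal T_N$, the map $f$ coincides with
$$f^{(i)}=\psi+\zeta\sum_{l<k}\alpha_l\chi_lG_l+\zeta\Big(\sum_{l\ge k}\alpha_l\Big)\,G_{k-1}\circ\Phi_1\circ\dots\circ\Phi_i .\tag{9}$$
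This map also satisfies Lemma 3. It depends only on the earlier levels and on $b_1,\dots,b_i$.

*Choice of parameters.* Put $p_k=m-1-1/k$. Run the controller on $f^{(i)}$. Let $\Gamma_i$ be the set visited by $w$ while its accumulated $p_k$-variation is at most $k$. Successive exits from balls of radius $\delta$ show that $\Gamma_i$ is covered by at most $1+k\delta^{-p_k}$ such balls.

Condition on the seed and the earlier levels. For $j\ge i+2$, both endpoints defining $\mathcal T_j$ are independent of $\Gamma_i$. By Lemma 4,
$$\Pr\big[\Gamma_i\cap\mathcal T_j\ne\emptyset\text{ for some }i,j\text{ with }j\ge i+2\big]\le K_kN^2(1+k\delta^{-p_k})\,\delta^{m-1},\tag{10}$$
where $K_k$ depends only on $m$ and the radius of $D_{k-1}$. For fixed $N$, this bound tends to zero with $\delta$.

The distances between $[b_{4j-3},b_{4j-2}]$ and $[b_{4j-1},b_{4j}]$, $j=1,2,\dots$, are independent and identically distributed. They are almost surely positive because $m\ge3$. One can thus choose first $N$, and then $\delta$, so that the bound (10) is at most $2^{-k}$ and
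$$\Pr\Big[\sum_{j\le N/4}\operatorname{dist}(\mathcal T_{4j-2},\mathcal T_{4j})^{p_k}\le k\Big]\le2^{-k}.\tag{11}$$
These choices do not depend on the controller or on $x_0$.

*Variation of the input.* Let $\mathcal E_k$ be the event that, on the plant $f$, the input $w$ enters $D_k$ with accumulated $p_k$-variation at most $k$. Suppose that $\mathcal E_k$ occurs and the event in (10) does not.

Let $T_i$ be the first time at which $w$ meets $\mathcal T_{i+1}\cup\dots\cup\mathcal T_N$. These times are positive and nondecreasing. None is later than the entry into $D_k\subset\mathcal T_N$. By (9) and continuity, $f=f^{(i)}$ on $w([0,T_i])$. Causality gives $w(T_i)\in\Gamma_i$, and hence $w(T_i)\in\mathcal T_{i+1}$.

The input thus visits $\mathcal T_1,\dots,\mathcal T_N$ in order, with $p_k$-variation at most $k$. This implies the event in (11). Therefore $\Pr[\mathcal E_k]\le2^{1-k}$, and almost surely only finitely many $\mathcal E_k$ occur.

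Finally, suppose that $x\to0$ and $E_p(w)<\infty$ for some $1\le p<m-1$. Then $w\to w^*$, so $w$ enters every $D_k$. For large $k$,
$$E_{p_k}(w)\le E_p(w)^{p_k/p}\le k.$$
Thus $\mathcal E_k$ occurs for all large $k$, which has probability zero. Since $E_p(u)=r^pE_p(w)$, the theorem follows. $\square$
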